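\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\begin{document}
\title{On the Ergodic Control of Ensembles \\ with Discontinuous Responses and a Typical Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an ensemble of agents is regulated by a broadcast signal, unique ergodicity makes the long-run share of each agent independent of the initial conditions. The standard guarantees need the agents' response probabilities to be Dini continuous in the signal. We allow jumps. Consider a Lipschitz loop with non-linear filters that contracts on average and in which every action has probability bounded away from zero. Suppose that the signal includes a first-order lag whose input the agents can influence. We show that there is a set of poles of Hausdorff dimension zero, \emph{independent of the responses}, outside which the loop is uniquely ergodic for all responses of finite $p$-variation, with a stretched-exponential rate. For a scalar signal this covers all monotone responses, wherever their thresholds lie. Exceptional poles do occur, and continuity cannot replace finite variation.
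\end{abstract}

\section{Introduction}

An operator who balances a shared resource often does so by broadcasting a price, to which the participants react at random. In a virtual power plant, for example, a household may become much less likely to charge its vehicle once the price passes a private threshold. The operator does not know these thresholds, and the households may set them after the controller has been announced. The operator would still like to promise each household a long-run level of service that does not depend on how the system was started.

Fioravanti et al.\ \cite{Fioravanti} modelled such loops by iterated random functions (IRF) with state-dependent probabilities, and expressed the promise as unique ergodicity. Kungurtsev, Mare\v{c}ek, Ghosh and Shorten \cite[Theorem 5]{KMGS} stated a guarantee for non-linear filters and controllers, with no regularity assumption on the probabilities. Some further assumption is needed: in Section~\ref{s:ill}, a single threshold gives a counterexample to the statement as printed. Mare\v{c}ek et al.\ \cite[Theorem 2]{VPP} assume Dini continuity and reduce the problem to the theorems of Barnsley et al.\ \cite{BDEG} and Elton \cite{Elton}; see \cite{OS} for a recent extension of those theorems. For uniform contractions, Dini's condition can be weakened \cite{JO,BCJO}, though not to mere continuity \cite{BK,Stenflo}. All these continuity conditions exclude thresholds.

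Discontinuous probabilities are listed as an open direction in \cite[Section 8.3]{Survey}. Jaroszewska \cite{Jaroszewska} proved the existence of invariant measures for certain piecewise constant probabilities. Uniqueness has been obtained under conditions that tie the discontinuities to the dynamics: a Markov partition \cite{Werner}, smallness of the set of discontinuities in the space of action sequences \cite{GP,FGP}, or, for Filippov invariant measures, a compatibility condition on the switching surface \cite{Deadband}. For deterministic piecewise contractions, there are results for typical thresholds or translations \cite{NPR,Gaivao,GaivaoPires}. An operator who does not choose the thresholds needs a guarantee that holds for all of them.

This paper gives such a guarantee. We consider Lipschitz loops that contract on average, with action probabilities bounded below. The signal contains a first-order lag with pole $\lambda$, whose input the agents can influence. The lag approximant of PI control is of this kind, and so is any controller whose output is exponentially smoothed, however slightly. Theorem~\ref{thm:main} provides one set of poles, of Hausdorff dimension zero, outside which the loop is uniquely ergodic \emph{simultaneously for all} responses of finite $p$-variation. For vector signals, the variation is measured along the coordinates. The jumps may be dense, large, and chosen with knowledge of $\lambda$. Compared with \cite{KMGS}, the maps need not be differentiable, individual maps may be unstable, and the set of signals need not be compact. We also obtain a rate of convergence, and the convergence of time averages from every initial state.

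The proof shows that the signal is unlikely to be very close to any given value. Following the transversality method for random power series \cite{Solomyak}, we compare two independent runs of the loop, which removes that value from the problem. The difference of the two signals is a polynomial in $\lambda$, and it is small for few $\lambda$. The difficulty is that the law of the actions depends on $\lambda$ and on the unknown responses. We dominate it by one fixed distribution, as in universal coding \cite{Davisson}, and improve the domination by an induction on scales. Exceptional sets that serve all stationary measures at once appear, for questions of dimension, in \cite{BSS}. The final step combines a comparison in the manner of Doeblin and Fortet \cite{DF} with the weighted norms of Hairer and Mattingly \cite{HM}.

\section{The Closed Loop as a State-Dependent IRF with a Lag}\label{s:irf}

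We use the model of \cite{Fioravanti,KMGS}. There are $N$ agents, and a signal $s\in\R^{n_\pi}$ with components $s^\iota$. Given $s$, agent $i$ selects one of finitely many transition maps with probabilities $p_{ij}(s)$, and one of finitely many output maps with probabilities $p'_{i\ell}(s)$. We call these functions the \emph{responses}. The selections are independent, so the joint action $m=(j_1,\dots,j_N,\ell_1,\dots,\ell_N)$ has probability
\[
q_m(s)=\prod_{i=1}^N p_{ij_i}(s)\,p'_{i\ell_i}(s).
\]
Let $\M$ be the finite set of joint actions, and let $q=(q_m)_{m\in\M}$.

We single out the state $z\in\R^{n_\pi}$ of the lag. The states of the agents, the filter, and the rest of the controller form a vector $\xi$ in a non-empty closed subset $\X_0$ of a Euclidean space. With $m(k)$ drawn from $q(\pi(k))$, the loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
\xi(k+1)&=G_{m(k)}(\xi(k)),\\
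z(k+1)&=\lambda z(k)+u_{m(k)}(\xi(k)),\\
\pi(k)&=g(\xi(k))+z(k),
\end{aligned}
\end{equation}
where $\lambda\in(0,1)$. The maps $G_m:\X_0\to\X_0$ and $u_m,g:\X_0\to\R^{n_\pi}$ may be non-linear and do not depend on $\lambda$.

Write $x=(\xi,z)\in\X:=\X_0\times\R^{n_\pi}$, and abbreviate \eqref{eq:loop} to $x(k+1)=F_{m(k)}(x(k))$ and $\pi(k)=\pi(x(k))$. This is an IRF with transition operator
\[
\mathbf Pf(x)=\sum_{m\in\M}q_m(\pi(x))\,f(F_mx).
\]
An invariant probability measure $\mu$ is \emph{attractive} if $x(k)$ converges to $\mu$ in distribution for every initial distribution. It is then the only invariant probability measure. Since $\mathbf P$ need not preserve continuity, even existence requires proof.

For a word $w=(m_0,\dots,m_{n-1})$, put $F_w=F_{m_{n-1}}\circ\dots\circ F_{m_0}$, and define $G_w$ likewise. Let $m[i,j)=(m(i),\dots,m(j-1))$. We write $\Pb_x$ for the law on $\M^\N$ of the actions when $x(0)=x$. For any law $\nu$ on $\M^\N$, we let $\nu(w)$ be the probability that the sequence begins with $w$, and $\nu_n$ the resulting distribution on $\M^n$. Signals carry the maximum norm $|\cdot|$, and probability vectors the norm $\|\cdot\|_1$.

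\section{Contraction on Average and Canonical Signals}\label{s:prelim}

We first define the three properties used in the main result.

\begin{definition}[Finite Variation]\label{def:var}
Let $1\le p<\infty$. A function $f:\R^{n_\pi}\to\R$ has finite $p$-variation if there is a bounded non-decreasing $\varphi:\R\to\R$ such that
\[
|f(s)-f(t)|^p\le\sum_\iota|\varphi(s^\iota)-\varphi(t^\iota)|\qquad\text{for all }s,t.
\]
\end{definition}

For $n_\pi=1$ this is the usual notion: take for $\varphi(s)$ the supremum of $\sum_i|f(s_{i+1})-f(s_i)|^p$ over finite increasing sequences in $(-\infty,s]$. Bounded monotone functions qualify with $p=1$. Piecewise H\"older functions that are constant near $\pm\infty$ qualify for some $p$. The class is closed under sums and products. For $n_\pi>1$ it allows thresholds on the individual components of the signal.

\begin{definition}[Contraction on Average]\label{def:contr}
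The loop contracts on average if there are $a\in(0,1]$, $\rho_0<1$, and a metric $d$ on $\X_0$, bounded above and below by positive multiples of $\|\xi-\xi'\|^a$, such that
\[
\sum_m q_m(s)\,d(G_m\xi,G_m\xi')\le\rho_0\,d(\xi,\xi')\qquad\text{for all }s,\xi,\xi'.
\]
\end{definition}

If every $G_m$ is a contraction in a common norm, this holds for all responses. In general, some of the maps may expand.

\begin{definition}[Responsive Lag]\label{def:resp}
The lag is responsive if, for every $\xi\in\X_0$ and every $\iota$, there are words $w,w'$ of equal length, possibly empty, and actions $m,m'$ with $u^\iota_m(G_w\xi)\ne u^\iota_{m'}(G_{w'}\xi)$.
\end{definition}

This only excludes states from which an input of the lag ignores all future actions of the agents.

Fix $\xi^\circ\in\X_0$ and put $x^\circ=(\xi^\circ,0)$. The \emph{canonical signal} of $w=(m_0,\dots,m_{n-1})$ is
\begin{equation}\label{eq:canon}
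s_w(\lambda):=\pi(F_wx^\circ)=g(G_w\xi^\circ)+\sum_{j=0}^{n-1}\lambda^j\,v_{n-1-j},
\qquad v_i:=u_{m_i}(G_{(m_0,\dots,m_{i-1})}\xi^\circ).
\end{equation}
Its components are polynomials in $\lambda$ of degree less than $n$, and they do not involve the responses. For an integer $J\ge1$, let $\mathcal P_J$ be the set of real polynomials $\sum_j c_j\lambda^j$ with
\[
|c_j|\le e^{J+\sqrt j}\ \text{ for all }j,\qquad\max_{j\le J}|c_j|\ge e^{-J}.
\]

\paragraph{Admissible laws.}
Until the end of the proof of Proposition~\ref{prop:differ}, fix $\lambda$ and $q$. Assume that $G_m,u_m,g$ are globally Lipschitz, that the loop contracts on average, and that $q_m\ge\delta>0$ for all $m$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the loop, including $\lambda$ and $q$, but not on states, times, thresholds, or $J$.

Put $D(x,x')=d(\xi,\xi')+\beta_0|z-z'|^a$, with $\beta_0>0$ small. Since
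\[
|\lambda(z-z')+u_m(\xi)-u_m(\xi')|^a\le\lambda^a|z-z'|^a+C\,d(\xi,\xi'),
\]
there is $\rho\in(0,1)$ with $\sum_mq_m(s)D(F_mx,F_mx')\le\rho D(x,x')$ for all $s,x,x'$. Moreover, $|\pi(x)-\pi(x')|^a\le CD(x,x')$. The function $V(x)=1+D(x,x^\circ)$ has compact sublevel sets and satisfies $V(F_mx)\le D(F_mx,F_mx^\circ)+V(F_mx^\circ)$.

Let $\mathbb K$ be the closed convex hull of the values of $q$. Call a law $\nu$ on $\M^\N$ \emph{admissible} if $(\nu(wm))_{m\in\M}\in\nu(w)\,\mathbb K$ for every word $w$. Each $\Pb_x$ is admissible. Admissibility is preserved by shifts, mixtures, weak limits, and conditioning on an initial word and then deleting it. Under an admissible law, each action has conditional probability at least $\delta$, and iteration gives
\begin{equation}\label{eq:drift}
\E\,D(F_{m[0,n)}x,F_{m[0,n)}y)\le\rho^nD(x,y),\qquad
\E\,V(F_{m[0,n)}x)\le\rho^nV(x)+K
\end{equation}
for all $x,y$, where $K=\max_mV(F_mx^\circ)/(1-\rho)\ge1$.

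\begin{proposition}\label{prop:differ}
Suppose also that the lag is responsive. Then, for every admissible $\nu$, every $\iota$, and all $n>J\ge1$,
\[
(\nu_n\times\nu_n)\{(w,w'):s^\iota_w-s^\iota_{w'}\notin\mathcal P_J\}\le Ce^{-cJ}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:drift}, the coefficients of $s_w^\iota$ have uniformly bounded moments of order $a$. The probability that, for some $j$, the $j$th coefficient exceeds $\frac12e^{J+\sqrt j}$ in modulus is therefore at most $Ce^{-aJ}$.

For the lower bound on the coefficients, we condition on $w'$ and use \eqref{eq:canon}. It suffices to find $\eta>0$ such that, for all real numbers $t_i$,
\begin{equation}\label{eq:track}
\nu\big(|v_i^\iota-t_i|<\eta\ \text{ for }n-1-J\le i\le n-2\big)\le Ce^{-cJ},
\end{equation}
since the finitely many $J$ with $e^{-J}>\eta$ can be absorbed into $C$.

By compactness and continuity, there are $L$ and $\eta$ with the following property. From every state with $V\le4K$, some two words of equal length at most $L$ produce final inputs $u^\iota$ that differ by at least $2\eta$. Increase $L$ so that $\rho^L\le\frac12$. Let $V_i=V(F_{m[0,i)}x^\circ)$, and let $T_i$ be the event that $|v_j^\iota-t_j|<\eta$ for $i\le j<i+L$. If $V_i\le4K$, one of the two words violates $T_i$, so $T_i$ has conditional probability at most $1-\delta^L$. With $\beta=\delta^L/(2K)$, we obtain
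\[
\E\big[\mathbf 1_{T_i}(1+\beta V_{i+L})\mid m[0,i)\big]\le
\begin{cases}
1-\frac12\delta^L+\frac12\beta V_i,&V_i\le4K,\\[2pt]
1+\frac34\beta V_i,&V_i>4K.
\end{cases}
\]
Both bounds are at most $(1-c)(1+\beta V_i)$. Apply this to $\lfloor J/L\rfloor$ consecutive blocks, starting at $i=n-1-J$, where $\E V_i\le1+K$. This proves \eqref{eq:track}.
\end{proof}

\paragraph{A coding distribution.}
The rest of this section uses only the polynomials $s_w$. Neither a pole nor a family of responses is fixed.

A \emph{$k$-step rule} is a map $\sigma$ from $\R^{n_\pi}$ to the probability vectors on $\M$ with entries in $\frac1k\mathbb Z$, which is constant on each box of a grid. The grid is obtained by partitioning every axis into at most $k^{1/n_\pi}$ intervals, single points being allowed, so it has at most $k$ boxes. Let $\mathcal M_k$ be the set of all functions on $\M^k$ of the form $w\mapsto\sigma(s_w(\lambda))$, with $\sigma$ a $k$-step rule and $\lambda\in(0,1)$. Each $\hat q\in\mathcal M_k$ defines a distribution on $\M^n$, for $n\ge k$, by
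\[
Q^{\hat q}(m_0,\dots,m_{n-1})=|\M|^{-k}\prod_{j=k}^{n-1}\hat q_{m_j}(m_{j-k},\dots,m_{j-1}).
\]
We write $k(n)=\lfloor n^{1/4}\rfloor$, and $\KL$ for relative entropy.

\begin{proposition}\label{prop:code}
There are probability distributions $Q_n$ on $\M^n$, depending only on the polynomials $s_w$, such that:
\begin{itemize}
\item[(a)] $\KL(\nu_n\,\|\,Q_n)=o(n)$ for every shift-invariant law $\nu$;
\item[(b)] $Q^{\hat q}\le e^{Ck(n)^2}Q_n$ for every $\hat q\in\mathcal M_{k(n)}$, where $C$ depends only on $|\M|$ and $n_\pi$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is classical \cite{Davisson}. There are countably many positive rational distributions on the sets $\M^L$, $L\ge1$. Each defines a law on $\M^\N$ with independent blocks. Let $Q'$ be a mixture of all these laws with positive weights. Let $H_n$ be the entropy of $\nu_n$; by subadditivity, $h=\lim H_n/n$ exists. For each $L$, one of the rational distributions on $\M^L$ has cross-entropy at most $H_L+1$ against $\nu_L$. Hence
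\[
\KL(\nu_n\,\|\,Q'_n)\le\lceil n/L\rceil(H_L+1)-H_n+C_{\nu,L}.
\]
After division by $n$, the right-hand side tends to $(H_L+1)/L-h$, which is arbitrarily small for large $L$.

For (b), we count $\mathcal M_k$. The non-zero polynomials $s^\iota_w-s^\iota_{w'}$, with $w,w'\in\M^k$, have at most $n_\pi k|\M|^{2k}$ roots in all. These roots divide $(0,1)$ into points and open intervals. On each piece, and for each $\iota$, the order of the numbers $s_w^\iota(\lambda)$ is fixed. Given these orders, the assignment of words to boxes is determined by at most $k$ cut positions in each order. It remains to choose the values on at most $k$ boxes. Thus
\[
|\mathcal M_k|\le(2n_\pi k|\M|^{2k}+1)\,(|\M|^k+1)^{n_\pi k}\,(k+1)^{k|\M|}\le e^{Ck^2}.
\]
Let $Q''_n$ be the average of $Q^{\hat q}$ over $\mathcal M_{k(n)}$, and put $Q_n=\frac12(Q'_n+Q''_n)$.
\end{proof}

\paragraph{Exceptional poles.}
For $\kappa>0$, let $\mathcal C^\kappa_{n,J}(\lambda)$ be the set of pairs $(w,w')\in\M^n\times\M^n$ such that, for some $\iota$,
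\[
s_w^\iota-s_{w'}^\iota\in\mathcal P_J\quad\text{and}\quad|s_w^\iota(\lambda)-s_{w'}^\iota(\lambda)|\le4e^{-\kappa n}.
\]

\begin{proposition}\label{prop:poles}
There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero, depending only on the polynomials $s_w$, with the following property. For every $\lambda\in(0,1)\setminus\mathcal E$ and $\kappa>0$ there is $b>0$ such that, for all large $n$ and all $1\le J\le\sqrt n$,
\begin{equation}\label{eq:collide}
(Q_n\times Q_n)\big(\mathcal C^\kappa_{n,J}(\lambda)\big)\le e^{-bn/J}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $R\in[\frac12,1)$. We first prove a standard estimate of Cartan's type. There is $C_R\ge1$ such that each $f\in\mathcal P_J$ has a set $Z_f\subset\mathbb C$ of at most $C_RJ$ points with
\begin{equation}\label{eq:cartan}
|f(\lambda)|\ge\big(\mathrm{dist}(\lambda,Z_f)/6\big)^{C_RJ},\qquad0<\lambda\le R.
\end{equation}
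In this paragraph, constants depend only on $R$. Choose $R<R_1<R_2<1$. We have $|f|\le e^{CJ}$ on $|\zeta|\le R_2$. Cauchy's estimate gives $\zeta_0$ with $|\zeta_0|=\frac12$ and $|f(\zeta_0)|\ge e^{-2J}$. Let $\zeta_1,\dots,\zeta_l$ be the zeros of $f$ in $|\zeta|\le R_1$, with multiplicity, and write
\[
f(\zeta)=\tilde f(\zeta)\prod_{i=1}^l\frac{R_2(\zeta-\zeta_i)}{R_2^2-\bar\zeta_i\zeta}.
\]
By the maximum principle, $|\tilde f|\le e^{CJ}$ on $|\zeta|\le R_2$. At $\zeta_0$, the modulus of each factor is bounded by a constant less than one. Hence $l\le C'J$ and $|\tilde f(\zeta_0)|\ge e^{-2J}$. The function $CJ-\log|\tilde f|$ is non-negative and harmonic in $|\zeta|<R_1$, so Harnack's inequality gives $|\tilde f|\ge e^{-C''J}$ on $|\zeta|\le R$. At $\lambda$, the $i$th factor has modulus at least $|\lambda-\zeta_i|/2$. This proves \eqref{eq:cartan} with $Z_f=\{0,\zeta_1,\dots,\zeta_l\}$.

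Now fix $\kappa,b>0$. Let $S_{n,J}$ be the set of $\lambda\in(0,R]$ at which \eqref{eq:collide} fails, and put $\epsilon_{n,J}=24e^{-\kappa n/(C_RJ)}$. Take a finite subset of $S_{n,J}$ whose points are more than $2\epsilon_{n,J}$ apart. By \eqref{eq:cartan}, a given pair $(w,w')$ belongs to $\mathcal C^\kappa_{n,J}(\lambda)$ for at most $n_\pi C_RJ$ of its points. Integration against $Q_n\times Q_n$ shows that the subset has at most $n_\pi C_RJe^{bn/J}$ points. Therefore that many intervals of length $4\epsilon_{n,J}$ cover $S_{n,J}$. Since $n/J\ge\sqrt n$,
\[
\sum_n\sum_{J\le\sqrt n}Je^{bn/J}\epsilon_{n,J}^{\,t}<\infty\qquad\text{for every }t>bC_R/\kappa.
\]
Hence $\mathcal E(R,\kappa,b):=\limsup_n\bigcup_{J\le\sqrt n}S_{n,J}$ has Hausdorff dimension at most $bC_R/\kappa$. Put $\mathcal E=\bigcup_{R,\kappa}\bigcap_b\mathcal E(R,\kappa,b)$, with $R,\kappa,b$ rational. This set has dimension zero and the required property for rational $\kappa$. The general case follows because $\mathcal C^\kappa_{n,J}(\lambda)$ shrinks as $\kappa$ grows.
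\end{proof}

\section{Main Result}

We can now state the guarantee. The set $\mathcal E$ is chosen before the responses, so the responses may depend on the pole.

\begin{thm}\label{thm:main}
Consider the closed loop \eqref{eq:loop}, and assume that:
\begin{itemize}
\item[(i)] the maps $G_m,u_m,g$ are globally Lipschitz, and the lag is responsive.
\end{itemize}
Then there is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero, depending only on these maps, with the following property. Take any $\lambda\in(0,1)\setminus\mathcal E$ and any responses such that:
\begin{itemize}
\item[(ii)] all $p_{ij}$ and $p'_{i\ell}$ are bounded away from zero;
\item[(iii)] all $p_{ij}$ and $p'_{i\ell}$ have finite $p$-variation, for some $p<\infty$;
\item[(iv)] the loop contracts on average.
\end{itemize}
Then the loop has a unique invariant probability measure $\mu$, which is attractive. With $\gamma=1/(pn_\pi)$, there are $C,c>0$, depending on the pole and the responses as well as the maps, such that
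\begin{equation}\label{eq:rate}
\Big|\E_xf(x(k))-\int f\,d\mu\Big|\le C(1+\|x\|)\exp(-ck^{\gamma/4})
\end{equation}
for all $x$, all $k$, and all $1$-Lipschitz $f$ with $|f|\le1$. Moreover, for every $x$ and every bounded continuous $f:\X\times\M\to\R$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{k<n}f(x(k),m(k))\longrightarrow\int\sum_mq_m(\pi(y))f(y,m)\,\mu(dy)\qquad\Pb_x\text{-almost surely}.
\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal E$ be the set of Proposition~\ref{prop:poles}. Fix $\lambda\notin\mathcal E$ and the responses, and let $\delta,D,V,\rho,K$ be as in Section~\ref{s:prelim}. Choose $\kappa>0$ with $\rho\le e^{-2\kappa}$, put $r_k=e^{-\kappa k}$, and take $b$ from \eqref{eq:collide}.

We start with two estimates. First, compare the trajectory with the one restarted from $x^\circ$ at time $j-k$. By \eqref{eq:drift}, Markov's inequality, and $\rho^kr_k^{-a}\le r_k$,
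\begin{equation}\label{eq:approx}
\Pb_x\big(|\pi(j)-s_{m[j-k,j)}(\lambda)|>r_k\big)\le Cr_k\,\E_xV(x(j-k)),\qquad k\le j.
\end{equation}
Second, by (iii) there is a bounded non-decreasing $\varphi$ with $\|q(s)-q(t)\|_1^p\le\sum_\iota|\varphi(s^\iota)-\varphi(t^\iota)|$. Let $d\varphi$ be its Stieltjes measure, and put
\[
O_r(s)=\Big(\sum_\iota d\varphi\big([s^\iota-r,s^\iota+r]\big)\Big)^{1/p}.
\]
Then $O_r\le C$, and $\|q(s)-q(t)\|_1\le O_r(s)$ whenever $|s-t|\le r$. For any random signal $S$, Jensen's inequality and Fubini's theorem give
\begin{equation}\label{eq:osc}
\E\,O_r(S)\le C\Big(\sup_{\iota,\theta}\Pb(|S^\iota-\theta|\le r)\Big)^{1/p}.
\end{equation}

We measure the concentration of the signal in two ways:
\begin{align*}
\alpha(k)&=\sup_{x,\iota,\theta}\ \frac{\Pb_x(|\pi^\iota(k)-\theta|\le r_k)}{V(x)},\\
A(k)&=\sup_{V(x)\le\rho^{-k}}\ \sup_{\iota,\theta}\ \frac1k\sum_{j=2k}^{3k-1}\Pb_x(|\pi^\iota(j)-\theta|\le r_k).
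\end{align*}
If $V(x)\le\rho^{-k}$, then $\E_xV(x(i))\le1+K$ for $i\ge k$. Conditioning at time $j-k$ therefore gives
\begin{equation}\label{eq:Aalpha}
A(k)\le(1+K)\,\alpha(k).
\end{equation}

\medskip\noindent\textbf{Step 1: $A(k)\to0$.}
Suppose not. Then there are $\varepsilon>0$, a component $\iota$, and sequences $k_i\to\infty$, $x_i$, $\theta_i$, with $V(x_i)\le\rho^{-k_i}$, for which the average defining $A(k_i)$ is at least $\varepsilon$. Let $\nu^{(i)}$ be the average of the shifts of $\Pb_{x_i}$ by $2k_i,\dots,3k_i-1$ steps. Along a subsequence, $\nu^{(i)}$ converges weakly to a shift-invariant admissible law $\nu$.

Fix $n$, and let $k_i\ge n$. Apply \eqref{eq:approx} with windows of length $n$. Moving the range of shifts by $n$ changes probabilities by at most $n/k_i$, so
\[
\nu^{(i)}_n\{w:|s_w^\iota(\lambda)-\theta_i|\le2r_n\}\ge\varepsilon-Cr_n-n/k_i.
\]
Take two independent words and let $i\to\infty$. For all large $n$, we find
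\begin{equation}\label{eq:atom}
(\nu_n\times\nu_n)\{|s_w^\iota(\lambda)-s_{w'}^\iota(\lambda)|\le4r_n\}\ge\varepsilon^2/4.
\end{equation}

On the other hand, any distributions $P,Q$ and any event $B$ satisfy the entropy inequality $P(B)\log(1/Q(B))\le\KL(P\,\|\,Q)+\log2$. By Proposition~\ref{prop:differ} and \eqref{eq:collide}, for fixed $J$ and large $n$, the left-hand side of \eqref{eq:atom} is at most
\[
Ce^{-cJ}+\frac{2\,\KL(\nu_n\,\|\,Q_n)+\log2}{bn/J}.
\]
The second term tends to zero by Proposition~\ref{prop:code}(a). For large $J$, this contradicts \eqref{eq:atom}.

\medskip\noindent\textbf{Step 2: from one scale to the next.}
Put $\psi(k)=A(k)^{1/p}+k^{-\gamma}$, so that $\psi(k)\ge1/k$ and $\psi(k)\to0$. We claim that, for all large $n$,
\begin{equation}\label{eq:boot}
\alpha(n)\le C\exp\big(-c/\psi(k(n))\big).
\end{equation}
Fix $x$, and write $k=k(n)$ and $\psi=\psi(k)$. Let $\mathcal G\subset\M^n$ consist of the words $w=m[0,n)$ along which the trajectory from $x$ satisfies
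\begin{gather}
|\pi(n)-s_w(\lambda)|\le r_n,\qquad|\pi(j)-s_{m[j-k,j)}(\lambda)|\le r_k\quad(k\le j<n),\label{eq:g1}\\
\sum_{j<n}O_{r_k}(\pi(j))\le C_1n\psi.\label{eq:g2}
\end{gather}
We first show that, for a suitable constant $C_1$,
\begin{equation}\label{eq:good}
\Pb_x(m[0,n)\notin\mathcal G)\le CV(x)e^{-ck}.
\end{equation}
By \eqref{eq:approx}, condition \eqref{eq:g1} fails with probability at most $CnV(x)r_k$. By \eqref{eq:drift}, the event that $V(x(j))>\rho^{-k}$ for some $j\le n$ has probability at most $CnV(x)\rho^k$. Both bounds have the required form, since $n<(k+1)^4$. For $2\le i<\lfloor n/k\rfloor$, put
\[
Y_i=\mathbf 1\{V(x((i-2)k))\le\rho^{-k}\}\sum_{j=ik}^{(i+1)k-1}O_{r_k}(\pi(j)).
\]
Then $0\le Y_i\le Ck$, and $Y_i$ is determined by $m[0,(i+1)k)$. The Markov property and \eqref{eq:osc}, applied to the signal at a uniformly random time in the block, give
\[
\E_x\big[Y_i\mid m[0,(i-2)k)\big]\le CkA(k)^{1/p}.
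\]
Apply the Azuma--Hoeffding inequality, with deviation $n/k$, to each residue class of $i$ modulo $3$. It yields $\sum_iY_i\le CnA(k)^{1/p}+3n/k$, except with probability $3e^{-cn/k^3}\le3e^{-ck}$. At most $3k$ times $j<n$ lie outside these blocks. This proves \eqref{eq:good}.

Next we dominate $\Pb_x$ on $\mathcal G$. Divide $[\inf\varphi,\sup\varphi]$ into $\lfloor k^{1/n_\pi}\rfloor$ intervals of equal length, and partition each axis by their preimages under $\varphi$. On each non-empty box, round one value of $q$ to a probability vector with entries in $\frac1k\mathbb Z$. This gives a $k$-step rule $\sigma$ with $\sup_s\|q(s)-\sigma(s)\|_1\le Ck^{-\gamma}$. In particular, $\sigma_m\ge\delta/2$ for large $n$. Let $\hat q=\sigma(s_{\cdot}(\lambda))\in\mathcal M_k$. For $w\in\mathcal G$, the inequality $\log t\le t-1$ gives
\[
\log\frac{\Pb_x(w)}{Q^{\hat q}(w)}\le k\log|\M|+\frac2\delta\sum_{j=k}^{n-1}\big(O_{r_k}(\pi(j))+Ck^{-\gamma}\big)\le Cn\psi.
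\]
Since $k^2\le n\psi$, Proposition~\ref{prop:code}(b) yields a constant $C_2\ge1$ with
\begin{equation}\label{eq:dom}
\Pb_x(w)\le e^{C_2n\psi}Q_n(w),\qquad w\in\mathcal G.
\end{equation}

Finally, fix $\iota$ and $\theta$, and let $B$ be the set of words in $\mathcal G$ for which $|\pi^\iota(n)-\theta|\le r_n$. Any two words $w,w'\in B$ satisfy $|s^\iota_w(\lambda)-s^\iota_{w'}(\lambda)|\le4r_n$. Take $J=\lfloor b/(3C_2\psi)\rfloor$. For large $n$ we have $1\le J\le\sqrt n$, because $\psi\to0$ and $\psi\ge1/k$. By Proposition~\ref{prop:differ}, \eqref{eq:dom} and \eqref{eq:collide},
\[
\Pb_x(m[0,n)\in B)^2\le Ce^{-cJ}+e^{2C_2n\psi-bn/J}\le Ce^{-cJ}+e^{-n\psi}.
\]
As $k$ and $n\psi$ are both at least $1/\psi$, this and \eqref{eq:good} prove \eqref{eq:boot}.

\medskip\noindent\textbf{Step 3: induction on scales.}
By \eqref{eq:Aalpha}, \eqref{eq:boot} and Step 1, we can choose $n_0\ge2$ so that $\psi(j)<1$ for $j\ge k(n_0)$ and, for $n\ge n_0$,
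\[
A(n)^{1/p}\le\tfrac12\psi(k(n))^8,\qquad k(n)^8\ge n,\qquad n^{-\gamma/2}\le\tfrac12.
\]
Choose $\gamma'\in(0,\gamma/2]$ with $\psi(j)\le j^{-\gamma'}$ for $k(n_0)\le j<n_0$. By induction, for all $n\ge n_0$,
\[
\psi(n)\le\tfrac12k(n)^{-8\gamma'}+\tfrac12n^{-\gamma/2}\le n^{-\gamma'}.
\]
Now \eqref{eq:boot} and \eqref{eq:Aalpha} show that $A(n)$ decays faster than any power of $n$. Hence $\psi(k)\le Ck^{-\gamma}$, and one more use of \eqref{eq:boot} gives
\begin{equation}\label{eq:small}
\alpha(n)\le C\exp(-cn^{\gamma/4}).
\end{equation}

\medskip\noindent\textbf{Step 4: an invariant measure and an accessible state.}
By \eqref{eq:drift}, the Ces\`aro averages of the laws of $x(j)$ under $\Pb_{x^\circ}$ are tight. Let $\mu$ be a limit point; then $\int V\,d\mu\le1+K$. For $j\ge n$, we have $\Pb_{x^\circ}(|\pi^\iota(j)-\theta|<r_n)\le(1+K)\alpha(n)$. This bound on an open set passes to $\mu$, so $\mu\{\pi^\iota=\theta\}=0$ for all $\iota,\theta$.

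Let $Z$ be the set of states at which some component of $\pi$ is one of the countably many discontinuity points of $\varphi$. Then $\mu(Z)=0$, and $q\circ\pi$ is continuous at every point outside $Z$. For bounded continuous $f$, the function $\mathbf Pf-f$ is thus continuous $\mu$-almost everywhere. Its integrals against the Ces\`aro averages tend to zero, so $\mu$ is invariant.

For each word $w$ of length $n$, invariance gives $\delta^n\mu(F_w^{-1}Z)\le\mu(Z)=0$. We can therefore choose $x^*$ in the support of $\mu$ with $F_wx^*\notin Z$ for all words $w$, including the empty word.

Let $U$ be the open $D$-ball of radius $2\varepsilon$ about $x^*$, and let $R<\infty$. Start the loop from $\mu$. Then $D(x(n),x^*)<\varepsilon$ with a positive probability that does not depend on $n$. For every $y$ with $V(y)\le R$, the probability that $D(x(n),F_{m[0,n)}y)\ge\varepsilon$ is at most $\rho^n(1+K+R)/\varepsilon$. For large $n$, some word of length $n$ must therefore take $y$ into $U$. Thus, for all $n$ beyond a bound depending only on $U$ and $R$,
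\begin{equation}\label{eq:access}
\Pb_y(x(n)\in U)\ge\delta^n\qquad\text{whenever }V(y)\le R.
\end{equation}

\medskip\noindent\textbf{Step 5: convergence.}
Let $f$ be as in \eqref{eq:rate}, so that $|f(x)-f(y)|\le CD(x,y)$. Put $f_k=\mathbf P^kf$ and $W=\sqrt V$. For a number $\beta\in(0,1]$ to be chosen, let
\[
\omega_k=\sup_{x,y}\frac{|f_k(x)-f_k(y)|}{2+\beta W(x)+\beta W(y)}\le1.
\]
Run the loop from $x^*$. For $D(y,x^*)\le1$, put $y(j)=F_{m[0,j)}y$ and $\Delta(j)=q(\pi(x(j)))-q(\pi(y(j)))$. Telescoping $\E_{x^*}f_{k-j}(y(j))$ over $j=0,\dots,k$ gives
\[
f_k(x^*)-f_k(y)=\E_{x^*}\big[f(x(k))-f(y(k))\big]+\sum_{j<k}\E_{x^*}\sum_m\Delta_m(j)\,f_{k-j-1}(F_my(j)).
\]
Since $\sum_m\Delta_m(j)=0$ and $W\circ F_m\le CW$, it follows that
\begin{equation}\label{eq:tele}
|f_k(x^*)-f_k(y)|\le C_3\rho^k+\sum_{j<k}b_j(y)\,\omega_{k-j-1},
\end{equation}
where $b_j(y)=C_3\,\E_{x^*}\big[\|\Delta(j)\|_1W(y(j))\big]$, and $C_3$ depends on neither $\beta$ nor $f$.

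We have $\|\Delta(j)\|_1\le O_{r_j}(\pi(x(j)))$, except on an event of probability at most $Cr_j$. Also, $\|\Delta(j)\|_1\le2$ and $\E_{x^*}V(y(j))\le C$. By \eqref{eq:osc}, \eqref{eq:small} and the Cauchy--Schwarz inequality, $b_j(y)\le C\exp(-cj^{\gamma/4})$, uniformly in $y$. For each fixed $j$, the choice of $x^*$ gives $b_j(y)\to0$ as $y\to x^*$.

Put $\tau(k)=\exp(-c_0k^{\gamma/4})$, and note that $\tau(i)\tau(j)\le\tau(i+j)$. If $c_0>0$ is small, dominated convergence provides a $D$-ball $U$ about $x^*$, of radius at most one, with
\begin{equation}\label{eq:U}
\sum_jb_j(y)/\tau(j+1)\le\tfrac14,\qquad y\in U.
\end{equation}
Let $K_1=\sqrt K$. Fix $n\ge1$ so large that $\mathbf P^nW\le\frac14W+K_1$ and that \eqref{eq:access} holds for this $U$ and $R=64K$. Put $\eta=\delta^{2n}$ and $\beta=\eta/(4K_1)$. Decrease $c_0$ so that $\tau(n)\ge1-\eta/4$; this preserves \eqref{eq:U}. Finally, choose $\Lambda\ge1/\tau(n)$ with $C_3\rho^k\le\frac14\Lambda\tau(k)$ for all $k$.

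We prove by induction that $\omega_i\le\Lambda\tau(i)$ for all $i$. This is clear for $i<n$, and it suffices to deduce the case $i=n+k$ from the cases $i\le k$. By \eqref{eq:tele} and \eqref{eq:U}, we have $|f_k(x^*)-f_k(y)|\le\frac12\Lambda\tau(k)$ for $y\in U$. So $f_k$ oscillates by at most $\Lambda\tau(k)$ on $U$. Run independent copies of the loop from arbitrary $x$ and $y$ for $n$ steps, and put $S=W(x)+W(y)$. Then
\[
|f_{n+k}(x)-f_{n+k}(y)|\le\Lambda\tau(k)\Big(2-\Pb_x(x(n)\in U)\,\Pb_y(x(n)\in U)+\beta\big(\tfrac14S+2K_1\big)\Big).
\]
If $S\le8K_1$, the bracket is at most $2-\frac12\eta+\frac14\beta S$, by \eqref{eq:access}. If $S>8K_1$, it is at most $2+\frac12\beta S$, and $\beta S>2\eta$. In either case it is at most $(1-\eta/4)(2+\beta S)$. Hence $\omega_{n+k}\le\Lambda\tau(k)\tau(n)\le\Lambda\tau(n+k)$, which completes the induction.

Integrating $f_k(x)-f_k(y)$ against $\mu(dy)$ gives $|f_k(x)-\int f\,d\mu|\le CW(x)\tau(k)$, and hence \eqref{eq:rate}. By dominated convergence, $\mu$ is attractive, and so it is unique.

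\medskip\noindent\textbf{Step 6: time averages.}
Let $f$ be bounded and Lipschitz on $\X$, with $\int f\,d\mu=0$. Step 5 and \eqref{eq:drift} give $|\E_xf(x(i))f(x(j))|\le C_{f,x}\tau(j-i)$ for $i\le j$. The average $\frac1n\sum_{k<n}f(x(k))$ therefore has second moment $O(1/n)$. It tends to zero almost surely along the squares, and then along all $n$, because $f$ is bounded. A countable family of such functions determines weak convergence. So the empirical measures of the states converge weakly to $\mu$ almost surely.

For $f$ as in \eqref{eq:lln}, the function $\bar f(y)=\sum_mq_m(\pi(y))f(y,m)$ is bounded and continuous $\mu$-almost everywhere. Its time averages thus converge to $\int\bar f\,d\mu$. The terms $f(x(k),m(k))-\bar f(x(k))$ are bounded martingale differences, whose averages tend to zero almost surely. This proves \eqref{eq:lln}.
\end{proof}

The lag need not be part of the original design. It can be added to an arbitrary non-linear controller, with as small a weight as one likes.

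\begin{corollary}\label{cor:smooth}
Consider a loop as in \cite{KMGS}, with state $\xi\in\X_0$, globally Lipschitz composite maps $G_m$, and globally Lipschitz controller output $h(\xi)$. Assume that, from every state and for every $\iota$, some two words of equal length lead to different values of $h^\iota$. Broadcast the smoothed signal
\[
\pi(k+1)=\lambda\pi(k)+(1-\lambda)\,h(\xi(k+1)).
\]
Then, for all $\lambda\in(0,1)$ outside a set of Hausdorff dimension zero that depends only on the $G_m$ and $h$, the conclusions of Theorem~\ref{thm:main} hold for all responses satisfying (ii)--(iv).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $z=\pi/(1-\lambda)$, $u_m=h\circ G_m$ and $g=0$. The responses become $p_{ij}((1-\lambda)\,\cdot\,)$ and $p'_{i\ell}((1-\lambda)\,\cdot\,)$. They still satisfy (ii)--(iv), and $\mathcal E$ does not depend on them.
\end{proof}

Condition (iv-a) of \cite[Theorem 5]{KMGS} is $\max_ml_m(2-|\M|\delta)<1$, where $l_m$ is the Lipschitz constant of the $m$th composite map. With $\delta$ read as a lower bound on the $q_m$, as in the proof given there, it forces every $l_m$ to be less than one. It therefore implies our condition (iv) in Corollary~\ref{cor:smooth}.

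\section{Illustrations and Discussion}\label{s:ill}

Consider the fleet of plug-in hybrid vehicles discussed in \cite{KMGS}. Each vehicle chooses between its electric and combustion modes, and the total emission is a non-constant function of the joint action. The filter stores the last $T$ totals in $\xi$ and reports their maximum, so the error is $e(\xi)=r-\max_i\xi_i$ for a reference value $r$. A lag approximant of PI control is
\[
x_c(k+1)=\lambda x_c(k)+e(\xi(k)),\qquad\pi(k)=K_Pe(\xi(k))+K_Ix_c(k),\qquad K_I\ne0.
\]
This is \eqref{eq:loop} with $z=K_Ix_c$, $u_m=K_Ie$ and $g=K_Pe$. The maximum is Lipschitz, although it is not differentiable. Each $G_m$ shifts the window, so it is a contraction in a weighted maximum norm. The lag is responsive, because holding two actions with different totals for $T$ steps gives different errors.

Hence a pole drawn from any distribution with a density almost surely makes the loop uniquely ergodic for \emph{all} monotone responses that are bounded away from $0$ and $1$. The same pole works if the broadcast signal first passes through a saturation, a quantiser, or a static deadband. These maps are monotone, so they can be absorbed into the responses.

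Four examples show why the hypotheses are present. Each has one agent and $\M=\{0,1\}$.

\paragraph{Exceptional poles occur.}
Fix $\lambda_0\in(0,1)$. Let $\X_0=\R$, $G_m(\xi)=m$, $u_m(\xi)=m-\lambda_0\xi$ and $g=0$. Let $q_1(s)=3/4$ for $s>0$, and $q_1(s)=1/4$ for $s\le0$. Conditions (i)--(iv) hold. At $\lambda=\lambda_0$, and with $\xi(0)=0$, we have $\pi(k)=\xi(k)+\lambda_0^kz(0)$. If $z(0)=1/2$, the signal is always positive, and $\Pb(\xi(k)=1)\to3/4$. If $z(0)=-1/2$, the signal is positive exactly when $\xi(k)=1$, and $\Pb(\xi(k)=1)\to1/2$. So there is no attractive invariant measure, and $\mathcal E$ must contain $\lambda_0$.

For $\lambda_0=1/4$, the maps $F_m$ are affine with $l_m=\sqrt2/4$, and both (iv-a) and (iv-b) of \cite[Theorem 5]{KMGS} hold. Broadcasting $\tanh z$ confines the signal to $[-1,1]$ and changes nothing else. This is the counterexample announced in the introduction.

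\paragraph{The lag must be responsive.}
Take $u_m=0$ in the previous example. For every $\lambda$, the signal keeps the sign of $z(0)$. The long-run frequency of action $1$ is $3/4$ or $1/4$ accordingly.

\paragraph{Continuity cannot replace finite variation.}
Let $\X_0$ be a point, $u_m=m$ and $g=0$. For every $\lambda<1/2$, the map $(m_j)\mapsto\sum_j\lambda^jm_j$ is a homeomorphism from $\{0,1\}^\N$ onto a Cantor set. Bramson and Kalikow \cite{BK} constructed continuous, strictly positive conditional probabilities for the next binary symbol, given the past, that admit two stationary laws. Following Stenflo \cite{Stenflo}, transfer them to the Cantor set and extend them continuously to $\R$ with the same bounds. The loop then has two invariant measures. A set of exceptional poles for all continuous responses would thus contain $(0,1/2)$.

\paragraph{Stability of each map cannot replace contraction on average.}
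On $\R^2$, let $\chi(t)=4t/(1+|t|)$ and
\[
G_0(\xi)=(\tfrac12\xi_1+\chi(\xi_2),\,0),\qquad G_1(\xi)=(0,\,\tfrac12\xi_2+\chi(\xi_1)),\qquad q_0=q_1=\tfrac12.
\]
Each map is $C^1$, globally Lipschitz, and globally exponentially incrementally stable, and both fix the origin. With a constant signal, condition (iv-b) of \cite{KMGS} holds. On the positive half-axes, $t(k)=\|\xi(k)\|$ moves to $t(k)/2$ or $\chi(t(k))$ with equal probability. Hence
\[
\E\,t(k+1)^{-1/2}\le\tfrac12\big(\sqrt2+\tfrac12\big)\,\E\,t(k)^{-1/2}+\tfrac14.
\]
The coefficient is less than one, so $\E\,t(k)^{-1/2}$ stays bounded. The invariant measure at the origin is therefore not attractive. For this reason, Theorem~\ref{thm:main} has no counterpart of (iv-b).

\section{Conclusions}

For Lipschitz loops that contract on average and keep all action probabilities bounded below, a responsive lag with a typical pole gives unique ergodicity for all responses of finite $p$-variation at once. The operator can fix the pole without knowing where the agents' thresholds are.

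Several questions remain. The set $\mathcal E$ is small but not explicit, so the theorem does not certify a particular pole such as $0.99$. We do not know whether the rate \eqref{eq:rate} can be made exponential. Nor does the theorem treat oblique or curved thresholds for vector signals, or filters that are incrementally stable without an exponential rate.

\end{document}
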